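\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\id}{{\mathbb I}}
\newcommand{\CN}{{\cal N}}
\newcommand{\CA}{{\cal A}}
\newcommand{\CM}{{\cal M}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{The extent of Gaussian bosonic synergy:\\
pure loss superactivates every zero-capacity\\ Gaussian channel that is not antidegradable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\renewcommand{\abstractname}{}
\begin{abstract}
\vspace{-.3in}\noindent
Certain Gaussian channels of zero quantum capacity can carry quantum information when paired with a 50\% attenuator, which also has zero capacity. Here we find all of them. A Gaussian channel on finitely many modes, paired with a pure-loss attenuator of any transmissivity $0<\eta\le\frac12$, has positive quantum capacity if and only if it is not antidegradable. At $\eta=\frac12$, Gaussian inputs with arbitrarily little power per mode suffice. For each smaller $\eta$, there are superactivated pairs for which no Gaussian input has positive coherent information. We also show that superactivation occurs with arbitrarily weak squeezing.
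\end{abstract}

The quantum capacity $Q$ of a noisy channel is the best rate at which error correction can push qubits through it. A capacity of zero does not make a channel worthless. Smith and Yard \cite{SY08} found two channels with $Q=0$ whose joint capacity is positive, an effect known as \emph{superactivation}. To write off a communication link, one must therefore ask what it can do with the help of other links. For light, the most common other link is a lossy fiber.

Smith, Smolin and Yard \cite{SSY11} brought superactivation into optics. They exhibited a family of two-mode Gaussian channels that are superactivated by a 50\% attenuator, using about 10\,dB of squeezing. Later work used such channels to activate other attenuators, including thermal ones \cite{LL18,LTAL19}, and showed that this construction needs some squeezing \cite{LGW13}. Pure loss can also raise the energy-constrained capacity of a low-noise single-mode channel \cite{Pir26}. On the other hand, Mele \emph{et al.}\ \cite{Mele26} recently proved that a single-mode Gaussian channel has zero capacity only if it is \emph{antidegradable}, meaning that its environment can reproduce its output. Products of antidegradable channels are antidegradable and have zero capacity, so Gaussian superactivation always involves a multimode channel.

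Which multimode channels does the attenuator superactivate? No-cloning excludes the antidegradable ones, and experience with discrete systems suggests further obstructions. There, the power of such helpers is measured by the capacity with symmetric side channels \cite{SSW08}, an optimization over helpers of unbounded dimension, and is related to the ``completely less noisy'' order between channels \cite{Hirche26}. Zhu and Wang \cite{ZW26a,ZW26b} found a qutrit channel that is not antidegradable and that no antidegradable helper can activate. Below we show that for Gaussian channels no-cloning is the only obstruction, however lossy the attenuator.

We normalize the vacuum covariance matrix to $\id$ and write $J$ for a direct sum of blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, one per mode. Up to a displacement, a Gaussian channel $\CN=(X,Y)$ acts on covariance matrices as $\gamma\mapsto X\gamma X^T+Y$. Its input and output may have different, finite, numbers of modes. We set
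\[
K=XJX^T,\qquad \Sigma=J-K .
\]
The pure-loss attenuator is $\CA_\eta=(\sqrt\eta\,\id_2,(1-\eta)\id_2)$, and is antidegradable for $\eta\le\frac12$. The two-mode channels of \cite{SSY11} have zero capacity for a different reason: they are PPT, that is, they only distribute states with positive partial transpose. Capacities are taken with no energy constraint. They are bounded below by the coherent information $H(B)-H(E)$ of any finite-energy input, where $B$ is the output and $E$ the environment \cite{LSD,WQ18}.

Our answer is expressed through the Hermitian matrices
\begin{equation}\label{eq:L}
L_t=\begin{pmatrix}Y+it\Sigma & sK\\ sK^T & Y-it\Sigma\end{pmatrix},
\qquad 0\le t\le1,\quad s=\sqrt{1-t^2}.
\end{equation}

\begin{theorem}\label{thm:main}
For a Gaussian channel $\CN$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\CN$ is not antidegradable.
\item[(b)] $L_t$ has a negative eigenvalue for some $t\in[0,1]$.
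\item[(c)] For every $\delta>0$ there are an integer $k$ and a Gaussian input to $\CN\otimes\CA_{1/2}^{\otimes k}$, with zero mean and covariance satisfying $\|\gamma-\id\|<\delta$, whose coherent information is positive.
\item[(d)] $Q(\CN\otimes\CA_\eta)>0$ for every $0<\eta\le\frac12$.
\item[(e)] $Q(\CN\otimes\CM)>0$ for some antidegradable channel $\CM$, Gaussian or not.
\end{enumerate}
\end{theorem}

All proofs are in the appendix. The mechanism behind (c) resembles a band-pass filter. The entropy of a Gaussian state is an integral of $\log\det(\gamma+itJ)$ over $t$, so coherent information has a spectrum in the variable $t$. The receiver can have an advantage over the environment exactly at those $t$ where $L_t$ has a negative eigenvalue. This band may be narrow, and a signal sent through $\CN$ alone may lose more outside it than it gains inside. A 50\% attenuator favors neither party at any $t$, and each one adds a pole to the spectrum of the signal at no cost. With enough poles, the signal can be concentrated in the favorable band. To reach (d), we replace the 50\% attenuators by single photons spread over many lossy modes, protected by a repetition code.

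The endpoints of (\ref{eq:L}) are familiar. The inequality $L_1\ge0$ is complete positivity. The inequality $L_0\ge0$ says $Y+iK\ge0$, which holds for every PPT channel and characterizes antidegradability for a single mode \cite{LKAW19}. The superactivation of PPT channels thus takes place entirely at intermediate $t$.

As an example, give the channel of \cite{SSY11} an adjustable gain $\kappa>0$ and noise $y$:
\begin{equation}\label{eq:family}
\CN_{\kappa,y}:\qquad
X=\sqrt\kappa\begin{pmatrix}-1&0&0&0\\0&0&0&1\\0&0&1&0\\0&1&0&0\end{pmatrix},
\qquad Y=y\,\id_4 .
\end{equation}
The original example is $\CN_{1,\sqrt2}$. Every physical member of this family is PPT, and so has zero capacity. Table~\ref{tab} lists its thresholds.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline\hline
 & General Gaussian channel & $\CN_{\kappa,y}$\\
\hline
Physical & $Y+i(J-K)\ge0$ & $y\ge\sqrt{1+\kappa^2}$\\
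\hline
PPT & $Y+i(J+K)\ge0$ & $y\ge\sqrt{1+\kappa^2}$\\
\hline
$Q(\CN\otimes\CA_\eta)=0$ & $L_t\ge0$ for all $t\in[0,1]$ & $y\ge\frac12+\sqrt{\frac14+\kappa^2}$\\
\hline
Entanglement breaking & $\Delta+iJ\ge0$ and $Y-\Delta-iK\ge0$ & $y\ge1+\kappa$\\
\hline
\end{tabular}
\caption{\small Four levels of noise. The third row is Theorem~\ref{thm:main}, and is the same for all $0<\eta\le\frac12$. The last row is Holevo's criterion \cite{Holevo08}, which asks for some real symmetric $\Delta$ obeying both inequalities.}
\label{tab}
\end{table}

\begin{corollary}\label{cor:family}
Let $0<\eta\le\frac12$. Then $\CA_\eta$ superactivates $\CN_{\kappa,y}$ exactly when
\[
\sqrt{1+\kappa^2}\;\le\; y\;<\;\tfrac12+\sqrt{\tfrac14+\kappa^2}.
\]
At $y=\sqrt{1+\kappa^2}$, the channel can be built from two vacuum modes, passive optics, and four single-mode squeezers of strength $r$, where $\cosh 2r=\kappa+\sqrt{1+\kappa^2}$.
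\end{corollary}

The noise $\sqrt2$ in the example of \cite{SSY11} can therefore be raised to anything below the golden ratio $\frac{1+\sqrt5}2$, and no further. Since the window is nonempty for every $\kappa>0$, and $r\to0$ as $\kappa\to0$, there is no squeezing threshold for superactivation. By (c), at $\eta=\frac12$ the squeezing of the input can be made arbitrarily weak at the same time.

The numerical results of \cite{SSY11} suggested that superactivation is generic. For quantum-limited noise, such as that of two signal modes coupled to two vacuum modes, we can say precisely how generic.

\begin{corollary}\label{cor:limited}
Let $\CN$ be a PPT Gaussian channel with $m$ output modes that has a Gaussian unitary dilation with at most $m$ vacuum ancilla modes. Then either $\CN$ is entanglement breaking, or it is superactivated by every $\CA_\eta$ with $0<\eta\le\frac12$.
\end{corollary}

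Smith, Smolin and Yard also suspected that linear optics alone cannot produce superactivation. Lercher, Giedke and Wolf \cite{LGW13} confirmed this for a PPT channel paired with an antidegradable one. A short reduction to the single-mode theorem of \cite{Mele26} removes that restriction. Call a channel \emph{gauge covariant} if $XJ=JX$ and $YJ=JY$. This includes everything made from beamsplitters, phase shifters and thermal environments.

\begin{corollary}\label{cor:passive}
A gauge-covariant Gaussian channel has zero quantum capacity if and only if it is antidegradable. Hence such channels never superactivate one another.
\end{corollary}

Although the transmissivity has no effect on which channels are superactivated, it does affect the inputs that reveal it. Statement (c) fails for every transmissivity below one half.

\begin{theorem}\label{thm:nongauss}
For each $0<\eta<\frac12$ there is a two-mode PPT channel $\CN=\CN_{1,y}$ such that $Q(\CN\otimes\CA_\eta)>0$, while every Gaussian input to $\CN^{\otimes n}\otimes\CA_\eta^{\otimes k}$, for all $n$ and $k$, has coherent information at most zero.
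\end{theorem}

The attenuator in the examples of \cite{SSY11} thus turns out to be a universal helper: if any antidegradable channel superactivates a Gaussian channel, then so does an arbitrarily long pure-loss fiber. Our results concern positivity only. The constructions may use very many modes, and we have no useful estimate of their rates. Finding the rates, and the corresponding classification when the helper adds thermal noise, are natural next problems.

\newpage
\section*{Appendix}

We prove Theorem~\ref{thm:main} in a cycle. The implication (d)$\Rightarrow$(e) is immediate, and (e)$\Rightarrow$(a) holds because a product of antidegradable channels has zero capacity. The other three implications come first below, followed by the corollaries and Theorem~\ref{thm:nongauss}.

\paragraph{The eigenvalue test: (a)$\Rightarrow$(b).}
Suppose $L_t\ge0$ for all $t\in[0,1]$. We will find real symmetric $P_1,P_2$ with
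\begin{equation}\label{eq:split}
Y=P_1+P_2,\qquad 2P_1+i(J-2K)\ge0,\qquad 2P_2+iJ\ge0 .
\end{equation}
This is the two-extendibility condition of \cite{LKAW19}. It says that $(\sqrt2X,2P_1)$ is a channel and $2P_2$ is the covariance of a state. Mixing the output of that channel with that state on 50\% beamsplitters gives the channel $(X,Y)$ at each of the two ports, so $\CN$ is antidegradable. The matrix fact we need is known in the theory of operator systems \cite{FKPT14}, and has the following short proof.

Put $H_1=\frac i2(J-2K)$ and $H_2=\frac i2J$. In terms of Pauli matrices,
\begin{equation}\label{eq:pauli}
L_t=\id\otimes Y+(t\sigma_z-s\sigma_y)\otimes H_1+(t\sigma_z+s\sigma_y)\otimes H_2 .
\end{equation}
By Jordan's lemma, two Hermitian unitary matrices $U_1,U_2$ decompose simultaneously into irreducible blocks of size at most two. A block of size two is a pair of unit Bloch vectors, and can be rotated into the pair in (\ref{eq:pauli}) for some $t\in[0,1]$. A block of size one is a pair of signs, and occurs in (\ref{eq:pauli}) at $t=1$ if the signs agree and at $t=0$ if they differ. Therefore
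\begin{equation}\label{eq:allU}
\id\otimes Y+U_1\otimes H_1+U_2\otimes H_2\ge0
\end{equation}
for all Hermitian unitaries $U_1,U_2$.

Let ${\cal C}$ be the set of sums $P_1+P_2$ of Hermitian matrices with $P_j\ge\pm H_j$. It is convex, and it is closed because each $P_j\ge0$. If $Y\notin{\cal C}$, there is a Hermitian $W$ with $\Tr WY<\inf_{P\in{\cal C}}\Tr WP$. Since ${\cal C}$ is stable under adding positive matrices, $W\ge0$. Adding a small multiple of $\id$ preserves the strict inequality, so we may take $W>0$. Write $\tilde H_j=W^{1/2}H_jW^{1/2}$. The choice $P_j=W^{-1/2}|\tilde H_j|W^{-1/2}$ gives
\[
\Tr WY<\Tr|\tilde H_1|+\Tr|\tilde H_2| .
\]
Choose Hermitian unitaries with $U_j^T\tilde H_j=-|\tilde H_j|$. The expectation of (\ref{eq:allU}) in the vector $\sum_ie_i\otimes W^{1/2}e_i$ is then $\Tr WY-\Tr|\tilde H_1|-\Tr|\tilde H_2|<0$, a contradiction. So $Y\in{\cal C}$. Complex conjugation fixes $Y$ and negates $H_j$, so we may replace each $P_j$ by its real part. This gives (\ref{eq:split}).

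\paragraph{The spectrum of coherent information.}
Write $Y+i\Sigma$ as a sum of terms $(a_j-ib_j)(a_j-ib_j)^\dagger$ with real $a_j,b_j$, and let $Z$ have columns $a_1,b_1,a_2,b_2,\dots$. Then $ZZ^T=Y$ and $ZJZ^T=\Sigma$. The rows of $(X\ Z)$ therefore extend to a symplectic matrix
\[
S=\begin{pmatrix}X&Z\\X_c&Z_c\end{pmatrix},
\]
which implements $\CN$ with vacuum ancillas. The channel to the environment is $(X_c,Z_cZ_c^T)$.

If $\gamma$ has symplectic eigenvalues $\nu_1,\dots,\nu_m$, then $\det(\gamma+itJ)=\prod_j(\nu_j^2-t^2)$. Integrating the logarithm reproduces the usual entropy of a Gaussian state:
\begin{equation}\label{eq:entropy}
\frac12\int_0^1\log_2\frac{\det(\gamma+itJ)}{(1-t^2)^m}\,dt
=\sum_j\Big(\tfrac{\nu_j+1}2\log_2\tfrac{\nu_j+1}2-\tfrac{\nu_j-1}2\log_2\tfrac{\nu_j-1}2\Big)=H(\gamma).
\end{equation}
Adding a random displacement along a real vector $d$ thus changes the entropy by
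\begin{equation}\label{eq:rankone}
H(\gamma+\mu dd^T)-H(\gamma)=\frac12\int_0^1\log_2\big(1+\mu\,d^T(\gamma+itJ)^{-1}d\big)\,dt .
\end{equation}
A determinant integral, applied to pure states with added displacement noise, is also used in \cite{Mele26} to optimize Gaussian inputs to copies of a single-mode channel.

For $0\le t<1$ put $\Omega_t=\id+itJ$. Then $\Omega_t\ge(1-t)\id$ and $\Omega_t^{-1}=(\id-itJ)/s^2$. For a Hermitian matrix $\Gamma>0$ on the input phase space, define
\[
G_B(t,\Gamma)=X^T(X\Gamma X^T+Z\Omega_tZ^T)^{-1}X,\qquad
G_E(t,\Gamma)=X_c^T(X_c\Gamma X_c^T+Z_c\Omega_tZ_c^T)^{-1}X_c .
\]
The inverses exist because $S$ is invertible. By (\ref{eq:rankone}), with $\Gamma=\gamma+itJ$ these matrices measure the response of the two output entropies to a displacement of the input $\gamma$. We claim that
\begin{equation}\label{eq:Gbound}
0\le G_B,\,G_E\le\Gamma^{-1},
\end{equation}
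and that for every complex vector $v$,
\begin{equation}\label{eq:key}
v^\dagger(G_E-G_B)v=\min_{u,w}\left\{\big\|\Gamma^{-1/2}(v+sJX^Tw-\Gamma X^Tu)\big\|^2+
\begin{pmatrix}u\\w\end{pmatrix}^{\!\dagger}L_t\begin{pmatrix}u\\w\end{pmatrix}\right\}.
\end{equation}

To see this, recall that for $P>0$ and $A$ of full row rank,
\[
b^\dagger(APA^\dagger)^{-1}b=\max_u\big\{2\re u^\dagger b-u^\dagger APA^\dagger u\big\}=\min_{Ax=b}x^\dagger P^{-1}x .
\]
Take $P=\Gamma\oplus\Omega_t$, let $A$ be either block row of $S$, and let $b=A(v\oplus0)$. The choice $x=v\oplus0$ gives (\ref{eq:Gbound}). The maximum formula gives
\[
v^\dagger G_Bv=\max_u\big\{2\re u^\dagger Xv-u^\dagger X\Gamma X^Tu-u^\dagger(Y+it\Sigma)u\big\}.
\]
Since $S$ is symplectic, the kernel of $(X_c\ Z_c)$ is the range of $J(X\ Z)^T$. The feasible vectors for the environment are thus $x=(v+sJX^Tw)\oplus sJZ^Tw$, and
\[
v^\dagger G_Ev=\min_w\big\{\|\Gamma^{-1/2}(v+sJX^Tw)\|^2+w^\dagger(Y-it\Sigma)w\big\}.
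\]
Subtracting and completing the square proves (\ref{eq:key}). It also shows that the minimizing $u$ is $(X\Gamma X^T+Y+it\Sigma)^{-1}Xv$.

\paragraph{A filter made of attenuators: (b)$\Rightarrow$(c).}
By continuity, $L_{t_0}$ has a negative eigenvalue for some $0<t_0<1$. Let $(u,w)$ be a corresponding eigenvector, and put
\[
D(t)=G_B(t,\Omega_t)-G_E(t,\Omega_t).
\]
Choose $v_0$ to make the first term in (\ref{eq:key}) vanish for this $(u,w)$, at $t=t_0$ and $\Gamma=\Omega_{t_0}$. Then $v_0^\dagger D(t_0)v_0>0$. Write $v_0=a+it_0b$ with $a,b$ real.

We first design the filter. Fix any $r_0>0$ and set $\nu_0=\cosh r_0$. The real span ${\cal V}$ of the functions $(\nu^2-t^2)^{-1}$, $1<\nu<\nu_0$, is uniformly dense in $C[0,1]$. Indeed, differentiating in $\nu^2$ shows that its closure contains every positive power of one such function. That function is strictly monotone and nonzero on $[0,1]$, so the Stone--Weierstrass theorem applies. The weight
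\[
q(t)=\Big(\frac{1-t^2}{\nu_0^2-t^2}\Big)^2(a+itb)^\dagger D(t)(a+itb)
\]
is continuous on $[0,1)$, bounded by (\ref{eq:Gbound}), and positive at $t_0$. Approximating a narrow bump at $t_0$, we find $\chi\in{\cal V}$ with $\int_0^1\chi^2q\,dt>0$. Set
\[
v(t)=\frac{1-t^2}{\nu_0^2-t^2}\,\chi(t)\,(a+itb).
\]
Then
\begin{equation}\label{eq:filter}
\int_0^1v(t)^\dagger D(t)v(t)\,dt>0,\qquad \|v(t)\|=O(1-t).
\end{equation}
By partial fractions in $t^2$, $v(t)$ is a finite sum of terms
\begin{equation}\label{eq:pole}
\frac{a'+itb'}{\nu^2-t^2},\qquad a',b'\text{ real},\quad \nu=\cosh r,\quad 0<r\le r_0 .
\end{equation}

Next we realize the filter with $k$ helper modes. Give mode $j$ a squeezing $r_j\ne0$ and a real vector $c_j$ in the input phase space of $\CN$. Define
\[
R=\bigoplus_j\operatorname{diag}(e^{r_j},e^{-r_j}),\qquad
\Lambda=(c_1\ \ Jc_1\ \cdots\ c_k\ \ Jc_k),\qquad
d=(1,0,\dots,1,0)^T,
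\]
and put $C=\Lambda R$ and $M_0(t)=\frac12(R^2+\id)+itJ$. With $\nu_j=\cosh r_j$, the $j$th block of $M_0(t)$ is
$\left(\begin{smallmatrix}e^{r_j}\nu_j&it\\-it&e^{-r_j}\nu_j\end{smallmatrix}\right)$,
which is positive definite on the closed interval $[0,1]$. Inverting it gives
\[
CM_0(t)^{-1}d=\sum_j\frac{\nu_jc_j+it\,e^{-r_j}Jc_j}{\nu_j^2-t^2}.
\]
Two modes with squeezings $\pm r$ produce any term (\ref{eq:pole}), because the equations $\nu(c_++c_-)=a'$ and $J(e^{-r}c_++e^rc_-)=b'$ have a solution. We can therefore fix $k$, $R$ and $\Lambda$ so that $|r_j|\le r_0$ and $CM_0(t)^{-1}d=v(t)$.

The input to $\CN\otimes\CA_{1/2}^{\otimes k}$ will have zero mean and covariance
\begin{equation}\label{eq:input}
\gamma=(\id\oplus R)\,e^{\epsilon\Theta}\,(\id\oplus R)+2\mu\,(0\oplus dd^T),
\qquad \Theta=\begin{pmatrix}0&\Lambda\\\Lambda^T&0\end{pmatrix},
\end{equation}
with $\epsilon,\mu>0$ small. Since $\Lambda J=-J\Lambda$, the symmetric matrix $\Theta$ anticommutes with $J$, and $e^{\epsilon\Theta}$ is positive and symplectic. At $\mu=0$ the input is therefore pure, and its coherent information is zero. The power series shows that
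\[
e^{\epsilon\Theta}=\begin{pmatrix}\gamma_A&\epsilon f\Lambda\\\epsilon\Lambda^Tf&\id+\Lambda^Th\Lambda\end{pmatrix},
\]
where $\gamma_A,f,h$ are real symmetric, $h\ge0$, and $\gamma_A-\id$, $f-\id$ and $h$ are all $O(\epsilon^2)$.

The attenuators send modes $F$ to the receiver and $F'$ to the environment. At $\mu=0$, the input of $\CN$ together with either $F$ or $F'$ has the same covariance $\hat\gamma$, given by
\[
\hat\gamma+itJ=\begin{pmatrix}\gamma_A+itJ&\frac\epsilon{\sqrt2}fC\\[2pt]\frac\epsilon{\sqrt2}C^Tf&M_\epsilon(t)\end{pmatrix},
\qquad M_\epsilon(t)=M_0(t)+\tfrac12C^ThC .
\]
Let $\Gamma_\epsilon(t)=\gamma_A+itJ-\frac{\epsilon^2}2fCM_\epsilon^{-1}C^Tf$ be the Schur complement, and let $v_\epsilon(t)=fCM_\epsilon^{-1}d$. For small $\epsilon$, uniformly in $t\in[0,1]$,
\begin{equation}\label{eq:est}
\Gamma_\epsilon(t)=\Omega_t+O(\epsilon^2),\qquad
\Gamma_\epsilon(t)\ge\tfrac14(1-t)\id,\qquad
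v_\epsilon(t)=\big(\id+O(\epsilon^2)\big)v(t).
\end{equation}
The first estimate holds because $M_\epsilon\ge M_0$. The second follows from $\hat\gamma+itJ\ge(1-t)\hat\gamma$, since $\hat\gamma\ge\frac12\id$ at $\epsilon=0$. The third follows from the identity $CM_\epsilon^{-1}=(\id+\frac12CM_0^{-1}C^Th)^{-1}CM_0^{-1}$.

Now apply $\CN$, and let $\gamma_{BF}$ be the receiver's covariance at $\mu=0$. The Schur complement of $M_\epsilon$ in $\gamma_{BF}+itJ$ is $X\Gamma_\epsilon X^T+Z\Omega_tZ^T$. Block inversion gives
\[
g_B(t):=(0\oplus d)^T(\gamma_{BF}+itJ)^{-1}(0\oplus d)
=d^TM_\epsilon^{-1}d+\tfrac{\epsilon^2}2\,v_\epsilon^\dagger\,G_B(t,\Gamma_\epsilon)\,v_\epsilon .
\]
The corresponding function $g_E$ for $EF'$ has the same first term, and $G_E$ in the second. By (\ref{eq:Gbound}), (\ref{eq:filter}) and (\ref{eq:est}), both $v_\epsilon^\dagger G_Bv_\epsilon$ and $v_\epsilon^\dagger G_Ev_\epsilon$ are $O(1-t)$, uniformly in small $\epsilon$. Hence $g_B$ and $g_E$ are bounded on $[0,1)$, and by dominated convergence
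\[
\lim_{\epsilon\to0}\frac2{\epsilon^2}\int_0^1(g_B-g_E)\,dt=\int_0^1v^\dagger Dv\,dt>0 .
\]
Fix a small $\epsilon$ with $\int_0^1(g_B-g_E)\,dt>0$. The last term of (\ref{eq:input}) adds $\mu(0\oplus dd^T)$ to both output covariances. By (\ref{eq:rankone}),
\[
H(BF)-H(EF')=\frac12\int_0^1\log_2\frac{1+\mu g_B}{1+\mu g_E}\,dt
=\frac{\mu}{2\ln2}\int_0^1(g_B-g_E)\,dt+O(\mu^2),
\]
which is positive for small $\mu$. Choosing first $r_0$, then $\epsilon$, then $\mu$ small enough also ensures $\|\gamma-\id\|<\delta$.

\paragraph{Arbitrary loss: (c)$\Rightarrow$(d).}
This step does not use the Gaussian form of $\CN$. As in \cite{SY08,BOS12}, the idea is to make the coherent information close to one when a certain erasure channel transmits and close to zero when it erases. A single photon spread over $p$ modes, each sent through $\CA_\eta$, either arrives intact or is replaced by the vacuum. So $\CA_\eta^{\otimes p}$ simulates a $p$-dimensional erasure channel with transmission probability $\eta$, for any $p$.

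Fix $\ell\ge2$ with $(1-\eta)^{\ell+1}<\eta$, and let $\delta>0$. By (c) and the coding theorem, for some $n$ there is a code that sends one qubit through $(\CN\otimes\CA_{1/2}^{\otimes k})^{\otimes n}$ with diamond-norm error less than $\delta$. Let the sender apply the 50\% beamsplitters herself and keep both sets of outputs, $F$ and $F'$. By symmetry, the qubit can be decoded with error less than $\delta$ from the output of $\CN^{\otimes n}$ together with \emph{either} $F$ or $F'$. We may take $F$ and $F'$ finite dimensional: project each onto low photon numbers, and reset it to the vacuum on failure. As the cutoff grows, the modified encoder converges to the original on each input state, and hence in diamond norm, since its input is a qubit.

The sender now encodes a qubit in the repetition code $|x\rangle\mapsto|x\rangle^{\otimes\ell}$, and encodes each of the $\ell$ qubits as above, using $\CN^{\otimes n\ell}$. She sends each of $F_1,\dots,F_\ell$ through its own erasure channel. She sends the bundle $F_1'\cdots F_\ell'$ through one further erasure channel. Let her qubit be maximally entangled with a reference. The receiver records which of three cases occurs.

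With probability $\eta$ the bundle arrives. He decodes all $\ell$ qubits and undoes the repetition code, obtaining a state within $\ell\delta$ of a Bell state, whose coherent information is $1$. If the bundle is lost but some $F_j$ arrives, he decodes qubit $j$. The result is within $\delta$ of $\frac12(|00\rangle\langle00|+|11\rangle\langle11|)$, whose coherent information is $0$. With probability $(1-\eta)^{\ell+1}$ everything is erased. He outputs a fixed state, with coherent information $-1$.

This defines a channel from a qubit to a qubit and a three-valued flag, built from finitely many uses of $\CN$ and $\CA_\eta$. As $\delta\to0$ its coherent information tends to $\eta-(1-\eta)^{\ell+1}>0$. For small $\delta$ it therefore has positive capacity, and so does $\CN\otimes\CA_\eta$. This completes the proof of Theorem~\ref{thm:main}.

\paragraph{Proof of Corollary~\ref{cor:family}.}
For (\ref{eq:family}) we have $K=\kappa K_0$, where
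\[
K_0=\begin{pmatrix}0&0&0&-1\\0&0&-1&0\\0&1&0&0\\1&0&0&0\end{pmatrix}.
\]
The matrices $\alpha=iJ$ and $\beta=iK_0$ are anticommuting Hermitian unitaries. So $i(J\pm K)$ has eigenvalues $\pm\sqrt{1+\kappa^2}$, which gives the first two rows of Table~\ref{tab}. The last row requires $\Tr\Delta\ge4$ and $\Tr(Y-\Delta)\ge4\kappa$, and $\Delta=\id$ works when $y\ge1+\kappa$. Next,
\[
L_t-y\id=t\,\sigma_z\otimes\alpha-\kappa t\,\sigma_z\otimes\beta+\kappa s\,\sigma_y\otimes\beta .
\]
The middle term anticommutes with the other two, which commute with each other. The square of the sum therefore has eigenvalues $t^2+\kappa^2\pm2\kappa ts$. Conjugation by $\id\otimes i\alpha\beta$ negates the sum, so the least eigenvalue of $L_t$ is
\begin{equation}\label{eq:least}
y-\sqrt{t^2+\kappa^2+2\kappa ts}.
\end{equation}
With $t=\cos\theta$, the radicand is $\frac12+\kappa^2+\frac12\cos2\theta+\kappa\sin2\theta$. Its maximum is $\big(\frac12+\sqrt{\frac14+\kappa^2}\big)^2$, and Theorem~\ref{thm:main} gives the stated window.

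At $y=\sqrt{1+\kappa^2}$ the matrix $Y+i\Sigma$ has rank two, so the dilation $S$ needs two vacuum ancillas. On the vacuum input it produces a pure state with covariance $SS^T$, whose receiver block is $(\kappa+y)\id_4$. Local symplectic transformations bring a pure bipartite Gaussian state to a product of two-mode squeezed vacua \cite{BR03}. Here there are two, each with $\cosh2r=\kappa+y$. The transformation on the receiver's side preserves $(\kappa+y)\id_4$ and so is orthogonal. The other can be absorbed into $S$ without changing the channel. Then $S$ has singular values $e^{\pm r}$, and its Bloch--Messiah decomposition \cite{Bra05} consists of four squeezers of strength $r$ between two passive interferometers.

\paragraph{Proof of Corollary~\ref{cor:limited}.}
Suppose $Q(\CN\otimes\CA_\eta)=0$ for some $0<\eta\le\frac12$. By Theorem~\ref{thm:main}, $L_t\ge0$ for all $t$, so (\ref{eq:split}) holds. Put $\Delta=2P_2$. Since $Y+i\Sigma=Z(\id+iJ)Z^T$ has rank at most $m$, its kernel ${\cal U}\subset{\mathbb C}^{2m}$ has dimension at least $m$. The two positive matrices in (\ref{eq:split}) sum to $2(Y+i\Sigma)$, so $\Delta+iJ$ annihilates ${\cal U}$. Then $\Delta-iJ$ annihilates the complex conjugate space $\overline{\cal U}$. As $J$ is invertible, ${\cal U}\cap\overline{\cal U}=0$, and ${\mathbb C}^{2m}={\cal U}\oplus\overline{\cal U}$.

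The Hermitian matrix $Y-\Delta-iK=(Y+i\Sigma)-(\Delta+iJ)$ annihilates ${\cal U}$. On $\overline{\cal U}$ it agrees with $Y-i(J+K)$, which is positive semidefinite because $\CN$ is PPT. Hence $Y-\Delta-iK\ge0$, and $\CN$ is entanglement breaking by the criterion in Table~\ref{tab}.

\paragraph{Proof of Corollary~\ref{cor:passive}.}
For a gauge-covariant channel $K=XX^TJ$. Suppose first that $Y\ge XX^T$, and take $P_2=\frac12\id$ and $P_1=Y-P_2$. The matrix $2P_1+i(J-2K)$ commutes with $iJ$. It equals $2(Y-XX^T)$ on the $+1$ eigenspace of $iJ$, and $2(Y+i\Sigma)$ on the $-1$ eigenspace. So (\ref{eq:split}) holds and the channel is antidegradable.

Otherwise there is a real unit vector $a$ with $y:=a^TYa<\kappa:=\|X^Ta\|^2$. Put $a'=X^Ta/\sqrt\kappa$. Use only the input mode with quadratures along $a',J^Ta'$, and keep only the output mode with quadratures along $a,J^Ta$. By gauge covariance this is the single-mode channel $(\sqrt\kappa\,\id_2,y\id_2)$. Its matrix $L_0$ has the eigenvalue $y-\kappa<0$, so it is not antidegradable. By Theorem~4 of \cite{Mele26}, every single-mode Gaussian channel that is not antidegradable has positive quantum capacity.

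\paragraph{Proof of Theorem~\ref{thm:nongauss}.}
Take $y=\frac{1+\sqrt5}2-\delta\ge\frac32$, with $\delta>0$ to be chosen. Corollary~\ref{cor:family} gives $Q(\CN_{1,y}\otimes\CA_\eta)>0$. From now on $X,Y,K,\Sigma,L_t,G_B$ and $G_E$ refer to $\CN_{1,y}^{\otimes n}\otimes\CA_\eta^{\otimes k}$. Its matrix $L_t$ is a direct sum. The blocks from $\CN_{1,y}$ have least eigenvalue (\ref{eq:least}) with $\kappa=1$, where the square root is at most $\sqrt2$ for $t\le\frac13$ and equals $\sqrt2$ at $t=1$. The blocks from $\CA_\eta$ have least eigenvalue
\[
1-\eta-\sqrt{t^2(1-\eta)^2+s^2\eta^2},
\]
which is positive for $t<1$ because $\eta<\frac12$. So there are constants $c>0$ and $\tau\in(\frac13,1)$, independent of $\delta,n,k$, such that
\begin{equation}\label{eq:bands}
L_t\ge c\,\id\ \text{ on }[0,\tfrac13],\qquad
L_t\ge-\delta\,\id\ \text{ on }[\tfrac13,\tau],\qquad
L_t\ge0\ \text{ on }[\tau,1].
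\end{equation}

Fix an input covariance $\gamma$ and a real vector $d$. Apply (\ref{eq:key}) with $\Gamma=\gamma+itJ$ and $v=d$, and drop its first term. With $\gamma_B=X\gamma X^T+Y$ and $u(t)=(\gamma_B+itJ)^{-1}Xd$, we get
\begin{equation}\label{eq:lower}
d^T(G_E-G_B)d\ \ge\ \min_w\begin{pmatrix}u(t)\\w\end{pmatrix}^{\!\dagger}L_t\begin{pmatrix}u(t)\\w\end{pmatrix}.
\end{equation}
Set $\lambda=2/(1-\tau)$. Since $Y\ge\frac12\id$, on $[0,\tau]$ we have $Y\pm it\Sigma\ge(1-t)Y\ge\id/\lambda$. This has two consequences there. First, as $\|K\|\le1$, the minimizer in (\ref{eq:lower}) satisfies $\|w\|\le\lambda\|u\|$. Second, $\gamma_B+itJ\ge\id/\lambda$, so the equation $u'=-i(\gamma_B+itJ)^{-1}Ju$ gives $\|u'\|\le\lambda\|u\|$, and
\[
e^{-\lambda}\|u(0)\|\le\|u(t)\|\le e^{\lambda}\|u(0)\| .
\]
The signal thus cannot be confined to the middle band of (\ref{eq:bands}). Combining these bounds,
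\[
\int_0^1d^T(G_E-G_B)d\,dt\ \ge\ \Big(\tfrac c3\,e^{-2\lambda}-\delta(1+\lambda^2)e^{2\lambda}\Big)\|u(0)\|^2 .
\]
Choose $\delta$, depending only on $\eta$, so that the bracket is positive.

By (\ref{eq:rankone}), the derivative of the coherent information of $\gamma+\mu dd^T$ at $\mu>0$ is $-1/(2\ln2)$ times this integral, evaluated at the covariance $\gamma+\mu dd^T$. Differentiation under the integral is justified because $d^TG_Bd$ and $d^TG_Ed$ are then at most $1/\mu$, by (\ref{eq:Gbound}). The coherent information is continuous at $\mu=0$, so adding a term $dd^T$ to the covariance never increases it. By Williamson's theorem, every covariance matrix is that of a pure Gaussian state plus finitely many such terms. A pure input has zero coherent information, so no Gaussian input has positive coherent information.

\end{document}
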